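# Homogeneity and Sensitivity in Convex Multiobjective Programming. A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balbás and Jiménez Guerra characterized, by a homogeneity condition, the convex multiobjective programs whose differentiable optimal value has minus its differential as an associated dual solution. This note gives a short proof of their theorem from the definitions. The proof has no case distinction, uses no multiplier theorem, and does not need either of the two alternative auxiliary hypotheses in the original statement.

**Key words and phrases.** Multiobjective programming, Lagrangian duality, $T$-optimal solution, sensitivity, Euler's formula.

## 1 Introduction

In a scalar convex program, the multipliers are the negatives of the subgradients of the optimal value, regarded as a function of the right-hand side of the constraints (see [5] or [6, Section 29]). For a vector objective, Balbás and Jiménez Guerra [1] work with solutions that minimize the objective composed with a positive operator $T$. They show that the sensitivity of the resulting optimal value $F$ depends on the dual solution and also on its differential. Related questions have since been studied with set-valued derivatives, for instance in [3] and [4].

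The main result of [2], Theorem 3.4, determines when the dual solution alone measures the sensitivity. Suppose that $F$ is Fréchet differentiable on an open set $B$ of right-hand sides, and that one of the following holds:

(a) $B$ is convex and contains the range of the constraint function;

(b) associated dual solutions exist for all $b\in B$ and can be chosen continuously in $b$.

The theorem says that $-F'(b,-)$ is an associated dual solution for every $b\in B$ exactly when the component of $F$ in $\operatorname{Ker}T$ is homogeneous of degree 1.

The only earlier proof that I know is the one in [2], and it treats the two hypotheses separately. Under (a), it proves monotonicity and convexity of $TF$, derives a subgradient inequality, and evaluates that inequality at the values of the constraint function. Under (b), it invokes Theorems 4 and 10 of [1], on Lagrange multipliers. Euler's formula is then quoted.

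In Section 3 a single inequality, (3.2), replaces both cases. It comes from moving the optimal solution and the right-hand side together along a short segment. The right-hand side then stays in $B$ merely because $B$ is open, so (a) and (b) are never needed. Gateaux differentiability of $F$ is also enough (Theorem 3.3).

The tools are classical. The difference quotient argument is the usual one showing that the derivative of a convex function is a subgradient [6, Section 25], and a version of it appears in case (a) of [2]. Weak duality and the proof of Euler's formula along rays are standard, and the use of the projection onto $\operatorname{Ker}T$ is taken from [2]. The contribution of this note is the shorter route and the removal of the auxiliary hypotheses.

## 2 Preliminaries and notations

The setting is that of [2]. The spaces $X$ and $Y$ are Banach spaces, and $Y$ is ordered by a closed convex pointed cone $Y_+$. The spaces $Z$ and $W$ are Banach lattices, and $W$ is order complete. The set $\Omega\subseteq X$ is convex, and $f:\Omega\to Y$ and $g:\Omega\to Z$ are convex for the respective orders. The symbol $L(\cdot,\cdot)$ denotes spaces of continuous linear operators.

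Fix a surjective $T\in L(Y,W)$ that maps $Y_+\setminus\{0\}$ into $W_+\setminus\{0\}$ and whose kernel has a topological complement $Y_T$. Let $S:W\to Y_T$ be the inverse of $T|_{Y_T}$ (written $T^{*-1}$ in [2]). Then $\pi=I-ST$ is the continuous projection onto $\operatorname{Ker}T$ along $Y_T$, and $TS=I$, $\pi S=0$.

For $b$ in an open set $B\subseteq Z$, the primal program is

$$\operatorname{Min} f(x),\qquad x\in\Omega,\quad g(x)\le b. \tag{2,1b}$$

A feasible point $x_b$ is *$T$-optimal* if $Tf(x_b)\le Tf(x)$ for all feasible $x$.

Let $\Gamma_T$ consist of the positive operators $L\in L(Z,W)$ for which $Tf+Lg$ is order bounded below on $\Omega$, and let $\varphi(T,L)$ be the infimum of this function. The dual program is

$$\operatorname{Max}\ \psi_b(T,G)=S\varphi(T,TG)-G(b),\qquad G\in L(Z,Y),\quad TG\in\Gamma_T. \tag{2,2b}$$

A feasible $G_b$ is *$T$-optimal* if $T\psi_b(T,G)\le T\psi_b(T,G_b)$ for all feasible $G$. It is *associated* to $x_b$ if, in addition, $\psi_b(T,G_b)=f(x_b)$.

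Since $TS=I$ and $\pi S=0$, every feasible $G$ satisfies

$$T\psi_b(T,G)=\inf_{x\in\Omega}\{Tf(x)+TG(g(x)-b)\},\qquad \pi\psi_b(T,G)=-\pi G(b). \tag{2.3}$$

## 3 Homogeneity conditions

As in [2], assume that a $T$-optimal solution $x_b$ of (2,1b) is given for each $b\in B$, and put $F(b)=f(x_b)$. The function $F$ is *Gateaux differentiable* at $b$ if there is an operator $F'(b,-)\in L(Z,Y)$ such that

$$F'(b,z)=\lim_{t\to0}\frac{F(b+tz)-F(b)}{t}\qquad\text{for every } z\in Z.$$

Fréchet differentiability implies this, with the same differential.

**Lemma 3.1.** *If $F$ is Gateaux differentiable at $b\in B$, then $-F'(b,-)$ is a $T$-optimal solution of (2,2b), and*

$$F(b)-\psi_b(T,-F'(b,-))=\pi\big(F(b)-F'(b,b)\big). \tag{3.1}$$

**Proof.** Write $D=F'(b,-)$, and take $x\in\Omega$ and $z\ge g(x)$. For small $t>0$, the right-hand side $b+t(z-b)$ lies in $B$, and $x_b+t(x-x_b)$ is feasible for it because $\Omega$ and $g$ are convex. Optimality and the convexity of $Tf$ give

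$$TF(b+t(z-b))\le Tf(x_b+t(x-x_b))\le TF(b)+t\big(Tf(x)-TF(b)\big).$$

Subtract $TF(b)$, divide by $t$, and let $t\downarrow0$. Since $W_+$ is closed,

$$TF(b)\le Tf(x)-TD(z-b)\qquad\text{whenever } x\in\Omega,\ z\ge g(x). \tag{3.2}$$

Taking $x=x_b$ and $z\in b+Z_+$ shows that $-TD\ge0$. Taking $z=g(x)$ then shows that $-D$ is dual feasible and, by (2.3), that $T\psi_b(T,-D)\ge TF(b)$. On the other hand, every dual feasible $G$ satisfies

$$T\psi_b(T,G)\le Tf(x_b)+TG(g(x_b)-b)\le TF(b).$$

Hence $-D$ is $T$-optimal and $T\psi_b(T,-D)=TF(b)$. The left side of (3.1) therefore lies in $\operatorname{Ker}T$ and equals its own image under $\pi$. By (2.3), that image is $\pi(F(b)-D(b))$. ∎

**Definition 3.2** (see [2]). A function $h$ from $B$ into a Banach space is *homogeneous of degree 1* if, for each $b\in B$, the equality $h(tb)=th(b)$ holds for all $t$ in some neighborhood of $1$.

**Theorem 3.3.** *Let $F$ be Gateaux differentiable on $B$. The operator $-F'(b,-)$ is a dual $T$-optimal solution associated to $x_b$ for all $b\in B$ if and only if $\pi F$ is homogeneous of degree 1.*

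**Proof.** Put $E(b)=\pi(F(b)-F'(b,b))$. By Lemma 3.1, the first property says exactly that $E=0$ on $B$.

Given $b\in B$, choose an open interval $J\subset(0,\infty)$ containing $1$ such that $tb\in B$ for $t\in J$. The function $u(t)=t^{-1}\pi F(tb)$ satisfies

$$u'(t)=t^{-1}\pi F'(tb,b)-t^{-2}\pi F(tb)=-t^{-2}E(tb),\qquad t\in J.$$

If $E=0$ on $B$, then $u$ is constant on $J$, that is, $\pi F(tb)=t\,\pi F(b)$. Conversely, if $\pi F$ is homogeneous of degree 1, then $u$ is constant near $1$, and $E(b)=-u'(1)=0$. ∎

Theorem 3.4 of [2] is the special case in which $F$ is Fréchet differentiable and (a) or (b) holds.

**Remark.** Conditions (a) and (b) do not follow from the other assumptions. Take $X=Z=W=\Omega=\mathbf R$ and $Y=\mathbf R^2$ with the usual orders, and let

$$T(y_1,y_2)=y_1+y_2,\quad Y_T=\mathbf R\times\{0\},\quad f(x)=(-x,1),\quad g(x)=x,\quad B=(-1,1).$$

Then $x_b=b$ and $F(b)=(-b,1)$. Condition (a) fails because $g(\Omega)=\mathbf R$. Condition (b) fails because every dual value at $b=0$ lies in $Y_T$, whereas $F(0)$ does not. Lemma 3.1 still applies: $-F'(b,-)$ is dual $T$-optimal, and the difference (3.1) equals $(-1,1)$ for every $b$.

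The characterization for homogeneous programs [2, Theorem 3.7] likewise holds without (a) and (b). It includes linear programs, for which $p=1$.

**Corollary 3.4.** *Let $F$ be Gateaux differentiable on $B$, and let $p\ne0$. Suppose that $tx\in\Omega$, $f(tx)=t^pf(x)$ and $g(tx)=t^pg(x)$ for all $x\in\Omega$ and $t>0$. The operator $-F'(b,-)$ is a dual $T$-optimal solution associated to $x_b$ for all $b\in B$ if and only if $F$ is homogeneous of degree 1.*

**Proof.** For $t>0$, the map $x\mapsto t^{1/p}x$ carries the feasible set for $b$ onto the feasible set for $tb$, and it multiplies $f$ by $t$. So $TF(tb)=t\,TF(b)$ whenever $b,tb\in B$. Since $F=STF+\pi F$, the function $F$ is homogeneous of degree 1 exactly when $\pi F$ is. Now apply Theorem 3.3. ∎

## 4 Conclusions

In the setting of [2], $-F'(b,-)$ is a dual $T$-optimal solution at every point where $F$ is Gateaux differentiable. This follows from inequality (3.2) and weak duality. Its dual value differs from $F(b)$ by $\pi F(b)-\pi F'(b,b)$, which is the difference between the two sides of Euler's identity for $\pi F$. When $F$ is Gateaux differentiable throughout $B$, the homogeneity theorem follows by differentiating along rays, with no further condition on $B$ and no assumption that dual solutions exist.

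## References

[1] Balbás, A. and P. Jiménez Guerra: Sensitivity analysis for convex multiobjective programming in abstract spaces. Journal of Mathematical Analysis and Applications, 202 (1996), 645–658.

[2] Balbás, A. and P. Jiménez Guerra: Sensitivity in multiobjective programming by differential equations methods. The case of homogeneous functions. Lecture Notes in Economics and Mathematical Systems, 455, Springer, 1997, 188–196.

[3] García, F. and M.A. Melguizo Padial: Sensitivity analysis in convex optimization through the circatangent derivative. Journal of Optimization Theory and Applications, 2015.

[4] García-Castaño, F. and M.A. Melguizo Padial: Lagrange multipliers, duality, and sensitivity in set-valued convex programming via pointed closed convex processes. arXiv:2401.07536.

[5] Geoffrion, A.M.: Duality in nonlinear programming: a simplified applications-oriented development. SIAM Review, 13 (1971), 1–37.

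[6] Rockafellar, R.T.: Convex analysis. Princeton University Press, Princeton, 1970.
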